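# Limits of Nonparametric Identification of Multichannel Wiener Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system with $d\ge2$ channels is considered. Its input and inner noise are white and Gaussian, and its output is measured exactly. The linear part is known and stable, and the first matrix of its impulse response is invertible. The unknown characteristic has Lipschitz constant 1 and its inverse has Lipschitz constant $\kappa\ge2$. The minimax mean absolute error of recovering the inverse from $n$ observations is shown to be of order $\min\{1,(\kappa^{d-1}/n)^{1/(d+2)}\}$, uniformly in $\kappa$. For the characteristic itself, the order is the same up to a power of $\log n$. It is exactly $(\log n)^{-1/2}$ once $\kappa^{d-1}\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. For one-to-one characteristics with $s$ bounded derivatives and no bound on $\kappa$, the order is $(\log n)^{-s/2}$, the same as without invertibility.**

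*Keywords*— **System identification, Wiener system, inverse regression, minimax lower bound, volume-preserving map**

## I. Introduction

Noise that enters a Wiener system in front of the nonlinearity blurs the characteristic. Regressing the output on the input gives only a convolution of the characteristic with the noise density, see Song and Chen [16]. For Gaussian noise, removing such a blur generally leads to logarithmic rates, see Fan and Truong [5], as well as Delaigle, Hall and Qiu [4].

Greblicki [6] found a way around this difficulty. If the signals are Gaussian and the characteristic $m$ is one-to-one, the regression of the input on the output is proportional to $m^{-1}$. His consistency theorem requires $m$ to be one-to-one, differentiable and Lipschitz, and puts no quantitative restriction on $m^{-1}$. Under further smoothness he obtained the rate $n^{-1/3}$, and he proposed to recover $m$ by inverting the estimate. Later developments are collected in Greblicki and Pawlak [7].

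For a single channel, even more is true. A continuous one-to-one function is monotone, so it can be recovered by matching quantiles, as in Solé-Casals, Jutten and Pham [15]. This gives the rate $n^{-1/2}$, however flat the characteristic is. In the related transformation models, that rate is attained even with an unknown noise distribution, see Horowitz [9] and Colling and Van Keilegom [3].

Systems with several coupled channels are also of interest, see Westwick and Verhaegen [18], and the regression identity of [6] holds for them unchanged. We ask what invertibility is worth in such systems. Let $m:R^d\to R^d$, $d\ge 2$, have Lipschitz constant 1, let its inverse have Lipschitz constant $\kappa\ge2$, and put

$$\delta=\min\left\{1,\ (\kappa^{d-1}/n)^{1/(d+2)}\right\}.\tag{1}$$

For the Gaussian system of Section II, with a known linear part, we prove the following about the minimax mean absolute error.

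a) For $m^{-1}$, it is of order $\delta$. Ordinary regression bounds, see Györfi *et al.* [8], would have $\kappa^d$ in place of $\kappa^{d-1}$. One power is saved because the preimage of a ball is connected.

b) For $m$, it lies between constant multiples of $\delta/\log^5n$ and $\min\{\delta,(\log n)^{-1/2}\}$. It is of order $(\log n)^{-1/2}$ if $\kappa^{d-1}\ge n^{1+\varepsilon}$. Polynomial rates therefore end at $\kappa=n^{1/(d-1)}$.

c) If $\kappa$ is unrestricted and $m$ has $s$ bounded derivatives, it is of order $(\log n)^{-s/2}$, whether or not $m$ is assumed one-to-one.

The main result is the lower bound in b). The Lipschitz constant of $m$ stays fixed as $\kappa$ grows, so this bound does not come from a rougher target. We hide a ripple of the characteristic behind a random volume-preserving deformation which itself barely changes the characteristic.

The closest minimax result we know is that of Okuno and Imaizumi [13], on invertible Lipschitz regression in the plane. There the argument of the map is observed, the noise is at the output, and the rate is polynomial. Measure-preserving maps are a known obstacle in nonlinear source separation, see Hyvärinen and Pajunen [10]. We build ours from generating functions, see Arnold [2]. The idea of comparing weak observations with erasures and then using percolation is taken from Abbe and Boix-Adserà [1] and Polyanskiy and Wu [14].

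## II. Identification Problem

The system is described by

$$X_{i+1}=AX_i+BU_i,\qquad W_i=CX_i,\qquad V_i=W_i+Z_i,\qquad Y_i=m(V_i).\tag{2}$$

The vectors $U_i$ and $Z_i$ are mutually independent and have the standard normal density $\varphi$ on $R^d$. Unless stated otherwise, $d\ge2$. All eigenvalues of $A$ lie inside the unit circle, the state is stationary, and $CB$ is invertible. The matrices are known. We observe $(U_i,Y_{i+1})$, $i=1,\ldots,n$.

Let $\Sigma$ be the covariance matrix of $V_i$ and $p$ its density. With $\Lambda=(CB)^T\Sigma^{-1}$, Gaussian conditioning gives

$$U_i=\Lambda V_{i+1}+\xi_i,\tag{3}$$

where $\xi_i$ has zero mean and is independent of $V_{i+1}$. For one-to-one $m$, this is the identity $E[U_i\mid Y_{i+1}=y]=\Lambda m^{-1}(y)$ of [6].

For $2\le\kappa\le\infty$, let $\mathcal M(\kappa)$ be the class of one-to-one maps $m:R^d\to R^d$ with $|m(0)|\le1$ and

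$$|v-v'|/\kappa\le|m(v)-m(v')|\le|v-v'|.\tag{4}$$

For finite $\kappa$, such a map is onto, since its range is closed and, by invariance of domain, open. Let $V$ have density $p$ and be independent of the observations. Define

$$R_n(\kappa)=\inf_{\hat m}\sup_{m\in\mathcal M(\kappa)}E|\hat m(V)-m(V)|,$$

$$R_n^-(\kappa)=\inf_{\hat g}\sup_{m\in\mathcal M(\kappa)}E|\hat g(m(V))-V|,$$

where the infima are over all estimates. Both quantities are nondecreasing in $\kappa$.

For an integer $s\ge1$, let $\mathcal S_s$ be the class of $C^s$ maps with $|m(0)|\le1$ whose coordinates have all partial derivatives of orders $1,\ldots,s$ bounded by 1. These maps need not be one-to-one.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. All statements concern $n\ge n_0$. The constants and $n_0$ may depend on $d,A,B,C$, and on $s$ or $\varepsilon$ where these occur, but never on $\kappa$ or $m$. The $j$th coordinate of $v$ is $v^{(j)}$, the $j$th unit vector is $e_j$, and TV is the total variation distance.

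For comparison, let $d=1$ and let $m\in\mathcal M(\infty)$ be increasing. Let $F$ be the distribution function of $V$, and compose the empirical quantile function of the outputs with $F$. The resulting estimate of $m$ has error at most $\int|F_n-F|$, where $F_n$ is the empirical distribution function of the $V_{i+1}$'s. By Lemma 1 in the Appendix, its mean is $O(n^{-1/2})$. Thus $\kappa$ plays no role for a single channel.

## III. Nonlinear Subsystem Identification

Let $n'=\lfloor n/5\rfloor$. We use three blocks of indices,

$$I_1=\{1,\ldots,n'\},\quad I_2=\{2n'+1,\ldots,3n'\},\quad I_3=\{4n'+1,\ldots,5n'\}.$$

The first algorithm is the kernel estimate of [6] with a nearest neighbor bandwidth. Put $k=\lceil\delta^{-2}\rceil$, and let $h(y)$ be the distance from $y$ to the $k$th nearest of the points $Y_{i+1}$, $i\in I_1$. We estimate $m^{-1}(y)$ by

$$g_n(y)=\Pi\left(\Lambda^{-1}\frac{\sum_{i\in I_2}U_i\,1\{|Y_{i+1}-y|\le h(y)\}}{\sum_{i\in I_2}1\{|Y_{i+1}-y|\le h(y)\}}\right),\tag{5}$$

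where $0/0=0$ and $\Pi$ is the projection onto the ball $\{|v|\le\delta^{-1/2}\}$.

The second algorithm inverts (5). The estimate $m_n$ is a measurably chosen minimizer of

$$\sum_{i\in I_3}|Y_{i+1}-\tilde m(g_n(Y_{i+1}))|\tag{6}$$

over all 1-Lipschitz maps $\tilde m$ with $|\tilde m(0)|\le1$. The linear part enters (5) and (6) only through $\Lambda$.

The third algorithm is a standard series deconvolution and does not use invertibility. Choose linear coordinates $\tilde u$ and $\tilde v$ in which $\tilde U_0$ and $\tilde V_1$ are standard normal with cross-covariance $\mathrm{diag}(\rho_1,\ldots,\rho_d)$. Since $CB$ is invertible, we can take all $\rho_j>0$. With $h_\alpha$ the orthonormal Hermite polynomials, let

$$\bar m_n(v)=\sum_{|\alpha|\le J}\left(\frac{\rho^{-\alpha}}n\sum_{i=1}^nY_{i+1}h_\alpha(\tilde U_i)\right)h_\alpha(\tilde v),\tag{7}$$

where $J=\lfloor c\log n\rfloor$ for a sufficiently small $c>0$.

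## IV. Convergence of the Algorithms

*Theorem 1:* In system (2), for every $2\le\kappa\le\infty$ and $m\in\mathcal M(\kappa)$,

$$E|g_n(m(V))-V|\lesssim\delta,\qquad E|m_n(V)-m(V)|\lesssim\delta.\tag{8}$$

Moreover, $E|\bar m_n(V)-m(V)|\lesssim(\log n)^{-s/2}$ for $m\in\mathcal S_s$. The same bound holds with $s=1$ for $m\in\mathcal M(\infty)$.

*Proof:* If $\delta=1$, (8) follows from $|g_n|\le1$ and $|m_n(v)|\le1+|v|$. Let $\delta<1$.

We may treat the three blocks as independent. Indeed, compute the second and third blocks with $X_{n'+1}$ and $X_{3n'+1}$ replaced by independent stationary copies. This makes the blocks independent and shifts their $W_i$'s by a vector of mean length $O(e^{-cn})$. Because of the Gaussian noise $Z_i$, the law of the blocks changes by $O(e^{-cn})$ in TV. Both errors, averaged over $V$, are always $O(n)$, so the change is negligible.

For $|v'-v|\le1$ we have $p(v')\gtrsim p(v)^{5/4}$. Put

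$$u(v)=c_1\delta\,p(v)^{-5/(4d)},$$

and call $v$ regular if $u(v)\le1$ and $|v|\le\delta^{-1/2}$. Fix a regular $v$ and let $y=m(v)$.

Lemma 2 gives an open ball centered at $y$ whose preimage $G$ lies within distance $u(v)$ of $v$ and satisfies

$$n'P(V\in G)\gtrsim n\,p(v)^{5/4}u(v)^d\kappa^{1-d}=c_1^d\delta^{-2}.$$

Choose $c_1$ so large that the left side is at least $2k$. By Lemma 1 and Chebyshev's inequality, $G$ contains at least $k$ of the points $V_{i+1}$, $i\in I_1$, except with probability $O(1/k)$. On this event, every $V_{i+1}$ contributing to (5) lies within $u(v)$ of $v$.

Similarly, the ball centered at $y$ with output probability $k/(2n')$ contains fewer than $k$ outputs of the first block, except with probability $O(1/k)$. Such a ball exists because $Y_i$ has a density. On this event, the ball used in (5) has output probability $q\ge k/(2n')$.

Now condition on the first block. By Lemma 1, the denominator in (5) is at least $n'q/2$, except with probability $O(1/k)$. By (3) and Lemma 1, the sum of the contributing $\xi_i$'s has zero mean and second moment $O(n'q)$. On the exceptional events the error is at most $2\delta^{-1/2}$. Hence

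$$E|g_n(m(v))-v|\lesssim u(v)+k^{-1/2}+\delta^{-1/2}/k\lesssim u(v)+\delta.$$

Since $5/(4d)<1$, the integral of this bound against $p$ is $O(\delta)$.

If $v$ is not regular, then $p(v)\lesssim\delta^{8/5}$, and so $p(v)\lesssim\delta^{3/2}p(v)^{1/16}$. The error at $v$ is at most $\delta^{-1/2}+|v|$. These points also contribute $O(\delta)$, which proves the first part of (8).

Let $\psi=|m_n-m|$. The map $m$ competes in (6), and both $m$ and $m_n$ are 1-Lipschitz. Therefore

$$\sum_{i\in I_3}\psi(V_{i+1})\le2\sum_{i\in I_3}|g_n(Y_{i+1})-V_{i+1}|.$$

Thus $E\int\psi\,dP_n\lesssim\delta$, where $P_n$ is the empirical law of $V_{i+1}$, $i\in I_3$.

Partition $R^d$ into cubes $D$ of side $b=n^{-1/(d+2)}\le\delta$, with centers $v_D$. The function $\psi$ is 2-Lipschitz and $\psi(v)\le2+2|v|$. By Lemma 1,

$$E\left|\int\psi p-\int\psi\,dP_n\right|\lesssim b+\sum_D(1+|v_D|)\sqrt{P(V\in D)/n}\lesssim b+(nb^d)^{-1/2}=2b.$$

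This proves the second part of (8).

Finally, $E[h_\alpha(\tilde U_0)\mid V_1]=\rho^\alpha h_\alpha(\tilde V_1)$ and $Eh_\alpha^4(\tilde U_0)\le9^{|\alpha|}$, see Janson [11]. So the coefficients in (7) are unbiased for the Hermite coefficients $m_\alpha$ of $m$. By Lemma 1, their variances sum to at most $e^{O(J)}/n\lesssim n^{-1/2}$. The sum

$$\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-s+1)|m_\alpha|^2$$

is the mean square of the $s$th derivative of $m$ in the coordinates $\tilde v$, and is therefore bounded. Hence the squared truncation error is $O(J^{-s})$. ■

## V. Lower Bounds

We first construct a family of characteristics. Let $\kappa$ be finite, $\kappa_0=\kappa/2$, and $\Delta=\mathrm{diag}(\kappa_0,\ldots,\kappa_0,1)$. Fix a $C^\infty$ function $\chi$ with compact support in $(-2,2)^d$ such that

$$\sum_{j\in Z^d}\chi(z-j)=1,\qquad\sum_{j\in Z^d}j^{(1)}\chi(z-j)=z^{(1)}.\tag{9}$$

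A product of triangular functions, each convolved with a narrow even mollifier, will do.

For $0<\tau\le\kappa_0$ and coefficients $a=(a_j)$ with $|a_j|\le1$, put

$$H(z)=c_0\tau^2\sum_ja_j\chi(z/\tau-j),$$

$$P(z)=z+\partial_dH(z)e_1,\qquad Q(z)=z+\partial_1H(z)e_d,\qquad T=Q\circ P^{-1}.$$

The constant $c_0$ is so small that $|\nabla H|\le\tau/4$ and $\|\nabla^2H\|\le1/50$. Then $P$ and $Q$ are diffeomorphisms with the same Jacobian $1+\partial_1\partial_dH$. Hence $T$ preserves volume. Both $T$ and $T^{-1}$ are 1.1-Lipschitz, and $|T(x)-x|\le\tau/2$.

Next we add a ripple of scale $0<r\le\tau$ and phase $\theta$:

$$\Gamma_{a,\theta}(x)=v+\frac r{20}\sin\left(\frac{v^{(d)}}r+\theta\right)e_1,\qquad\text{where }v=\Delta^{-1}T(x).\tag{10}$$

The value $r=0$ will mean that the ripple is omitted. Our characteristics are

$$m_{a,\theta}=\frac3{4\kappa_0}\Gamma_{a,\theta}^{-1},\qquad\theta\in\{0,\pi\}.$$

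The ripple is a volume-preserving shear, and both it and its inverse are 1.05-Lipschitz. It follows that $m_{a,\theta}\in\mathcal M(\kappa)$, that $|\Gamma_{a,\theta}(x)-\Delta^{-1}x|\le\tau$, and that

$$\left|m_{a,\theta}^{(1)}(v)-\frac34v^{(1)}+\frac{3r}{80}\sin\left(\frac{v^{(d)}}r+\theta\right)\right|\le\frac\tau{\kappa_0}.\tag{11}$$

In all lower bounds we let the estimate see the entire input sequence, and thus the vectors $w_i=W_{i+1}$. Given the input, the rescaled outputs $(4\kappa_0/3)Y_{i+1}$ are independent, with densities

$$\kappa_0^{1-d}\varphi(\Gamma_{a,\theta}(x)-w_i).\tag{12}$$

*Theorem 2:* In system (2) with $d\ge2$, uniformly in $2\le\kappa\le\infty$,

$$R_n^-(\kappa)\asymp\delta\qquad\text{and}\qquad R_n(\kappa)\gtrsim n^{-1/(d+2)}.$$

*Proof:* The upper bound is in Theorem 1. By monotonicity, we may take $\kappa$ finite.

Let $r=0$ and $\tau=c\delta$, with $c$ small. Among the cubes $\tau(j+[-2,2]^d)$, $j\in4Z^d$, keep those contained in $\Delta[0,1]^d$. Their number is of order $\kappa_0^{d-1}\tau^{-d}$. Let $a_j\in\{0,1\}$ for these cubes, and $a_j=0$ otherwise. Then $T$ maps each kept cube onto itself, and its restriction to that cube depends only on the corresponding $a_j$.

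Changing one $a_j$ changes $\Gamma$ on one cube, by at most $\tau$. Since $\sqrt\varphi$ is Lipschitz, (12) bounds the squared Hellinger distance between the two laws of the data by $O(n\kappa_0^{1-d}\tau^{d+2})$. For small $c$, their TV is at most $1/2$.

The error of an estimate $\hat g$, averaged over $V$, equals

$$\kappa_0^{1-d}\int\left|\hat g\left(\frac{3x}{4\kappa_0}\right)-\Gamma(x)\right|p(\Gamma(x))\,dx,$$

and $p(\Gamma(x))\gtrsim1$ on the kept cubes. Moreover, $\Gamma^{(d)}(x)-x^{(d)}=\partial_1H(P^{-1}x)$. By scaling, the two versions of $\Gamma$ on one cube are at $L^1$ distance of order $\tau^{d+1}$. Lemma 3a) gives

$$R_n^-(\kappa)\gtrsim\kappa_0^{d-1}\tau^{-d}\cdot\kappa_0^{1-d}\tau^{d+1}=\tau.$$

For the second assertion take $\kappa=2$, so that $m=(3/4)T^{-1}$. The two versions of $T^{-1}$ on one cube are also at $L^1$ distance of order $\tau^{d+1}$. The same argument gives $R_n(2)\gtrsim n^{-1/(d+2)}$. ■

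The deformations just used move $m$ by only $O(\delta/\kappa)$. We now use them to conceal the much larger ripple. The mechanism is that, on any small group of cells, a change of the coefficients $a$ can translate $T$ exactly along $e_d$. Such a translation turns the phase of the ripple quickly, while otherwise changing the law of the data slowly.

*Theorem 3:* In system (2) with $d\ge2$, the following hold.

a) Uniformly in $2\le\kappa\le\infty$,
$$\delta/\log^5n\lesssim R_n(\kappa)\lesssim\min\{\delta,(\log n)^{-1/2}\}.$$

b) For every fixed $\varepsilon>0$, uniformly in $\kappa^{d-1}\ge n^{1+\varepsilon}$,
$$R_n(\kappa)\asymp(\log n)^{-1/2}.$$

*Proof:* The upper bounds are in Theorem 1. We prove the two lower bounds together.

*Step 1: Parameters.* In case a), if $\kappa\le\log^4n$, then $\delta\le n^{-1/(d+2)}\log^4n$ and Theorem 2 suffices. By monotonicity, we may therefore assume $\log^4n\le\kappa\le n^{1/(d-1)}$. In case b), we may assume $\varepsilon\le1$ and $\kappa^{d-1}=n^{1+\varepsilon}$. Put

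$$\tau=\delta/\log^2n\ \text{ in a)},\qquad\tau=(\varepsilon\log n)^{1/2}\ \text{ in b)},$$

$$K=\lceil\log n\rceil,\qquad r=c_2\tau/(KM^2).$$

The integer $M$, chosen in Step 3, is of order $\log n$ in a) and constant in b). The small constant $c_2$ is chosen last. In both cases $r$ has the order of the claimed lower bound, $r\le1$, and $\tau/\kappa_0=o(r)$.

We have $E|\sin(V^{(d)}/r)|\gtrsim1$. So, by (11),

$$E|m_{a,0}(V)-m_{a',\pi}(V)|\gtrsim r\qquad\text{for all }a,a'.$$

Let the $a_j$ be independent. Each is the average of $K$ independent variables having a fixed $C^\infty$ density with compact support in $(-1,1)$. Placing one derivative on each of $q$ convolution factors, we see that the density $\sigma$ of $a_j$ satisfies

$$\int\left|\frac{d^q\sigma}{da^q}\right|\le(c_3K)^q,\qquad0\le q\le K.\tag{13}$$

By Lemma 3b), it suffices to show that the mixture laws of the data for $\theta=0$ and $\theta=\pi$ are at TV distance $o(1)$. We condition on the input and assume $\max_i|w_i|\le n$, an event whose probability tends to one.

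*Step 2: Independent cells.* Let $\nu=2\log n$. Replace the observations by a Poisson process on $\{1,\ldots,n\}\times R^d$ with intensity

$$\lambda_{a,\theta}(i,x)=\nu\kappa_0^{1-d}\varphi(\Gamma_{a,\theta}(x)-w_i).\tag{14}$$

The number of points with index $i$ is Poisson with mean $\nu$, whatever $a$ and $\theta$ are. Except with probability at most $1/n$, every index has a point. Picking one at random for each index reproduces (12). It is thus enough to bound TV for the Poisson process.

Divide $R^d$ into cells $D_l=\tau(l+[0,1)^d)$, $l\in Z^d$. Keep only those meeting $\{|\Delta^{-1}x|\le3n\}$. There are at most $n^{c_4}$ of them, with $c_4$ depending only on $d$. The expected number of points in the other cells is at most $n\nu P(|Z_0|>n)=o(1)$, so those cells may be ignored.

Given $(a,\theta)$, the configurations in different cells are independent. Denote their densities by $f_{l,a,\theta}$. The mean number of points in a cell is at most

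$$\beta=n\nu\kappa_0^{1-d}\tau^d.$$

For $x\in D_l$, the point $P^{-1}x$ is interior to $\tau(l+[-1,2]^d)$. Therefore $f_{l,a,\theta}$ depends only on those $a_j$ with $|j-l|_\infty\le4$. Call two cells adjacent if $|l-l'|_\infty\le8$. Cells that are not adjacent depend on disjoint sets of coefficients.

*Step 3: Erasures.* We claim that

$$f_{l,a,\theta}=(1-\eta)f_l^*+\eta f'_{l,a,\theta},\tag{15}$$

where $f^*_l$ and $f'_{l,a,\theta}$ are probability densities and $f_l^*$ does not depend on $(a,\theta)$. The value of $\eta$ depends on the case.

In case a), take $\eta=e^{-2}17^{-d}$. Here $\tau\le\log^{-2}n$ and $\beta\tau^2\lesssim\log^{-7}n$, so (15) follows from Lemma 5. Put $M=\lceil(c_4+1)\log n\rceil$.

In case b), take $\eta=n^{-\varepsilon/2}$. Here $\beta=n^{-\varepsilon+o(1)}\le\eta$, and a cell is empty with probability at least $1-\beta$. So (15) holds with $f_l^*$ concentrated on the empty configuration. Put $M=\lceil2(c_4+1)/\varepsilon\rceil$.

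In both cases,

$$n^{c_4}(e17^d\eta)^M\to0,\qquad(2/\eta)^M\le n^{O(1)},\qquad M\beta\tau^2e^{\tau^2/2}\to0.\tag{16}$$

By (15), the data can be generated as follows. Each cell is independently declared open with probability $\eta$. Its configuration is drawn from $f'_{l,a,\theta}$ if it is open and from $f^*_l$ otherwise. We reveal which cells are open, which can only increase TV.

A cluster is a connected component of open cells. In a graph of degree at most $17^d$, a vertex belongs to at most $(e17^d)^M$ connected sets of size $M$. By (16), with probability $1-o(1)$ all clusters have fewer than $M$ cells. Fix such a set of open cells.

*Step 4: Clusters.* For each $\theta$, different clusters remain independent after averaging over $a$, because they use disjoint sets of coefficients. The closed cells do not depend on $\theta$. Hence TV is at most the sum of the distances for the individual clusters.

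The density of the data in a cluster $\mathcal C$ is

$$E_a\prod_{l\in\mathcal C}f'_{l,a,\theta}=\eta^{-|\mathcal C|}\sum_{S\subseteq\mathcal C}(\eta-1)^{|\mathcal C\setminus S|}\,F_S(\theta)\prod_{l\in\mathcal C\setminus S}f^*_l,$$

where

$$F_S(\theta)=E_a\prod_{l\in S}f_{l,a,\theta}.\tag{17}$$

The term with $S=\emptyset$ does not depend on $\theta$, and Lemma 4 applies to every other term. By that lemma and (16), the total distance is at most a constant times

$$n^{c_4}(2/\eta)^M(c_5c_2)^K\le n^{O(1)}(c_5c_2)^{\log n},$$

provided $c_5c_2<1$. The exponent $O(1)$ does not depend on $c_2$. For small enough $c_2$, the bound tends to zero. ■

## VI. An Example with Smooth Characteristics

The characteristics of Section V have large second derivatives. One may ask whether smoothness of $m$, with no restriction on $m^{-1}$, restores a polynomial rate. An explicit example shows that it does not.

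*Theorem 4:* In system (2), let $d\ge2$ and let $s\ge1$ be an integer. The minimax value of $E|\hat m(V)-m(V)|$ is of order $(\log n)^{-s/2}$, both over $\mathcal S_s$ and over the real-analytic diffeomorphisms in $\mathcal S_s$.

*Proof:* The upper bound is in Theorem 1. Let $r=(4\log n)^{-1/2}$, $\theta\in\{0,\pi\}$, and

$$t(v)=v^{(1)}+r^s\sin(v^{(d)}/r+\theta),$$

$$m(v)=\Big(t(v),\,v^{(2)},\ldots,v^{(d-1)},\,\zeta\big[v^{(d)}+L\sin(Nt(v))\big]\Big).\tag{18}$$

For $d=2$ the middle coordinates are absent. Let $N$ be uniform on $[0,N_0]$. Whatever $L$ and $N_0$ are, a sufficiently small $\zeta>0$ puts all these maps in $\mathcal S_s$. They are real-analytic diffeomorphisms, since one can solve first for $v^{(d)}$ and then for $v^{(1)}$. For the two values of $\theta$, the first coordinates are at mean absolute distance of order $r^s$.

Condition on the input, and divide the last coordinate of the outputs by $\zeta$. The numbers $t_i=t(V_{i+1})$ have a joint density, so they are almost surely linearly independent over the rationals. Given these numbers and the middle coordinates, the vector $(V_{i+1}^{(d)})_{i\le n}$ has a bounded continuous density.

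Let $N_0\to\infty$ with $n$ and $L$ fixed. By the Kronecker–Weyl theorem, $(Nt_i)_{i\le n}$ modulo $2\pi$ converges in law to a vector of independent uniform angles $\omega_i$. So the conditional density of the last coordinates converges pointwise to that of $(V_{i+1}^{(d)}+L\sin\omega_i)_{i\le n}$. By Scheffé's lemma and dominated convergence, the law of all the data converges in TV.

Next let $L\to\infty$. The variable $\sin\omega_i$ has a density, and translation is continuous in $L^1$. So deleting the terms $V_{i+1}^{(d)}$ from the last coordinates changes the law by a vanishing amount. We can therefore choose $L$, and then $N_0$, so that for both values of $\theta$ the last coordinates may be replaced by the independent variables $L\sin\omega_i$, at a cost of at most $1/8$ in TV.

Given the input, the remaining coordinates involve $V_{i+1}^{(d)}$ and $\theta$ only through the angle $V_{i+1}^{(d)}/r+\theta$ modulo $2\pi$. This angle is independent of the other coordinates of $V_{i+1}$. Its $q$th Fourier coefficient has modulus $e^{-q^2/(2r^2)}=n^{-2q^2}$, so its law is within $O(n^{-2})$ of the uniform one.

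The two mixtures are therefore at distance at most $1/4+O(1/n)$. Lemma 3b) completes the proof. ■

## VII. Final Remarks and Conclusion

For a single channel, invertibility alone removes the Gaussian blur. In system (2) with two or more channels, it does not improve the worst-case rate unless it is made quantitative. With a bound $\kappa$ on the Lipschitz constant of the inverse, the inverse regression of [6], with a nearest neighbor bandwidth, attains the best possible order for $m^{-1}$, jointly in $n$ and $\kappa$.

For $m$ itself, the order has been found exactly for bounded $\kappa$ and for $\kappa^{d-1}\ge n^{1+\varepsilon}$. In between, our bounds differ by at most a factor of order $\log^5n$, and we have not determined the exact logarithmic factor. The exponent is nevertheless settled. For $\kappa=n^\gamma$ with a fixed $\gamma>0$, Theorem 3 gives

$$\lim_{n\to\infty}\frac{\log R_n(n^\gamma)}{\log n}=-\frac{\max\{0,\,1-(d-1)\gamma\}}{d+2}.$$

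The lower bounds hold for each linear part separately, even when it is known. They therefore also apply when the linear part has to be identified.

## Appendix

*Lemma 1:* In system (2), with any $d\ge1$, for every square integrable function $g$ and every $N\ge1$,

$$\mathrm{var}\sum_{i=1}^Ng(U_i,V_{i+1})\lesssim N\,\mathrm{var}\,g(U_0,V_1).$$

*Proof:* For jointly Gaussian vectors, the largest correlation between square integrable functions of the two vectors equals the largest correlation between linear ones, see Kolmogorov and Rozanov [12]. The covariance matrix of $(U_0,V_1)$ is nonsingular, and its cross-covariance with $(U_i,V_{i+1})$ decays geometrically. So the correlations between the summands are summable, uniformly in $g$. ■

*Lemma 2:* Let $m\in\mathcal M(\kappa)$ with $\kappa<\infty$, and let $v\in R^d$ and $u>0$. There is an open ball centered at $m(v)$ whose preimage lies within distance $u$ of $v$ and has volume at least $c\,u^d\kappa^{1-d}$. Here $c>0$ depends only on $d$.

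*Proof:* Let $\varrho$ be the minimum of $|m(v')-m(v)|$ over the sphere $|v'-v|=u$, attained at $v^*$. Then $\varrho\ge u/\kappa$. Let $G$ be the preimage of the open ball of radius $\varrho$ about $m(v)$. The set $G$ is connected, contains $v$, and misses the sphere. Hence it lies inside the sphere.

Take the segment from $m(v)$ to $m(v^*)$ and remove its final part, of length $u/(2\kappa)$. By (4), the preimage of the rest is a curve from $v$ to a point within $u/2$ of $v^*$. Its endpoints are thus at least $u/2$ apart.

Again by (4), every point at distance less than $u/(2\kappa)$ from this curve belongs to $G$. Every hyperplane that cuts the chord of the curve orthogonally meets the curve. It therefore meets $G$ in a set containing a $(d-1)$-dimensional disc of radius $u/(2\kappa)$. Integrating along the chord gives the bound. ■

*Lemma 3:* a) Let the parameter be $a\in\{0,1\}^N$. Suppose that the loss is at least $\sum_j\ell_j(a_j)$, where the nonnegative terms $\ell_j$ depend on the estimate and always satisfy $\ell_j(0)+\ell_j(1)\ge b$. If changing one coordinate of $a$ changes the law of the data by at most $1/2$ in TV, the maximal risk is at least $Nb/4$.

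b) Let the loss be a metric. Suppose that two priors are carried by sets at distance at least $b$, and that their mixture laws differ by at most $1/2$ in TV. Then the maximal risk is at least $b/4$.

These are the bounds of Assouad and Le Cam, see Tsybakov [17, Ch. 2]. Both follow by integrating the sum of two losses against the smaller of two densities.

*Lemma 4:* Consider the Poisson process (14), with independent coefficients $a_j$ whose smooth density has compact support in $(-1,1)$ and satisfies (13) for some $K\ge2$. Let $S$ be a nonempty set of at most $M$ cell indices, any two of which satisfy $|l-l'|_\infty\le8M$. Then the densities (17) satisfy

$$\|F_S(0)-F_S(\pi)\|_1\le7\exp\big(M\beta\tau^2e^{\tau^2/2}\big)\left(\frac{c_5rKM^2}\tau\right)^K,$$

where $c_5$ depends only on $d$, $c_0$ and $c_3$.

*Proof:* We use (10) and (14) for all real $\theta$. Only the coefficients $a_j$ with $j$ within sup-distance 4 of $S$ matter, and there are at most $9^dM$ of them. Let $a$ now denote the vector of these coefficients and $\sigma_S$ its product density. Fix $l_0\in S$ and put

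$$\gamma_j=\frac{j^{(1)}-l_0^{(1)}}{c_0\tau},\qquad\text{so that}\qquad\sum_j|\gamma_j|\lesssim M^2/\tau.$$

Replace $a$ by $a+t\gamma$, with $t$ small. By (9), this adds $t(z^{(1)}-\tau l_0^{(1)})$ to $H$ on each cube $\tau(l+[-1,2]^d)$, $l\in S$. On these cubes $P$ is unchanged and $Q$ is increased by $te_d$. Hence $T$ is increased by $te_d$ on the cells of $S$. By (10),

$$\Gamma_{a+t\gamma,\ \theta-t/r}(x)=\Gamma_{a,\theta}(x)+te_d\qquad\text{for }x\in D_l,\ l\in S.\tag{19}$$

Put $f=\prod_{l\in S}f_{l,a,\theta}$ and $\mathcal D=\gamma\cdot\nabla_a-r^{-1}\partial_\theta$. Let $\lambda_t$ be the intensity (14) on the cells of $S$, with $\Gamma_{a,\theta}$ replaced by $\Gamma_{a,\theta}+te_d$. The corresponding density of a configuration $\omega$ is

$$f_t(\omega)=\exp\left(-\int\lambda_t\right)\prod_{z\in\omega}\lambda_t(z),$$

taken with respect to the measure $\sum_N dz_1\cdots dz_N/N!$. Integrals in $z=(i,x)$ include summation over $i$. By (19), $\mathcal D^qf$ is the $q$th derivative of $f_t$ at $t=0$.

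The function $f_t$ is entire in $t$, and

$$\|f_t\|_1=\exp\int(|\lambda_t|-\mathrm{Re}\,\lambda_t).$$

Let $t_1$ and $t_2$ be the real and imaginary parts of $t$, and let $y=\Gamma_{a,\theta}^{(d)}(x)-w_i^{(d)}+t_1$. For $|t|\le\tau$,

$$|\lambda_t|-\mathrm{Re}\,\lambda_t\le\nu\kappa_0^{1-d}e^{(t_2^2-y^2)/2}\big(1-\cos(t_2y)\big)\le\nu\kappa_0^{1-d}\tau^2e^{\tau^2/2}.$$

Thus $\|f_t\|_1\le\Xi$, where $\Xi=\exp(M\beta\tau^2e^{\tau^2/2})$. Cauchy's formula gives

$$\|\mathcal D^qf\|_1\le\Xi\,q!/\tau^q\le\Xi(K/\tau)^q,\qquad q\le K.$$

By (13), $\int|\mathcal D^q\sigma_S|\,da\le(c_3K\sum_j|\gamma_j|)^q$ for $q\le K$. The Leibniz rule now yields, for every $\theta$,

$$\int\|\mathcal D^K(\sigma_Sf)\|_1\,da\le\Xi\,(c_5KM^2/\tau)^K.\tag{20}$$

We have $F_S=\int\sigma_Sf\,da$. Derivatives with respect to $a$ integrate to zero, so

$$\partial_\theta^KF_S=(-r)^K\int\mathcal D^K(\sigma_Sf)\,da.\tag{21}$$

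For each configuration, $F_S$ is smooth and $2\pi$-periodic in $\theta$. Its Fourier series gives

$$|F_S(0)-F_S(\pi)|\le2\sum_{q\ne0}|q|^{-K}\cdot\frac1{2\pi}\int_0^{2\pi}|\partial_\theta^KF_S|\,d\theta.$$

The factor $2\sum_{q\ne0}|q|^{-K}$ is less than 7. Integrating over configurations and using (20) and (21), we complete the proof. ■

*Lemma 5:* Fix $0<\eta<1$. Suppose that $\tau\le\log^{-2}n$ and $\beta\tau^2\le\log^{-4}n$. Then, for large $n$, decomposition (15) holds for every cell, all $a$, and $\theta\in\{0,\pi\}$, whatever the vectors $w_i$ are.

*Proof:* Fix a cell and write $u=\Delta^{-1}x-w_i$. Let $P_0$ be the Poisson law on this cell with intensity $\lambda^0=\nu\kappa_0^{1-d}\varphi(u)$. The function $g=\log(\lambda_{a,\theta}/\lambda^0)$ satisfies $|g|\le\tau(1+|u|)$. The log-likelihood ratio with respect to $P_0$ is

$$\ell(a,\theta)=\sum_{z\in\omega}g(z)-\int(e^g-1)\lambda^0.$$

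Take $b=\log^2n$, so that $b\tau\le1$. Then

$$\log E_0e^{-b\ell}=\int\big(e^{-bg}-1+b(e^g-1)\big)\lambda^0\le b^2\int g^2e^{b|g|}\lambda^0\lesssim b^2\tau^2\beta\le1,$$

because $(1+|u|)^2e^{1+|u|}\varphi(u)$ is bounded. By Markov's inequality,

$$P_0\big(\ell(a,\theta)<-\eta/4\big)\lesssim\exp(-\eta\log^2n/4).\tag{22}$$

At most $9^d$ coefficients affect the cell. As a function of them, $\Gamma_{a,\theta}(x)$ is Lipschitz with constant $O(\tau)$. Therefore $\ell$ has a Lipschitz constant in $a$ of order at most $\beta+\sum_{z\in\omega}(1+|u(z)|)$. The $P_0$-mean of this quantity is $O(\beta)=O(n\log n)$.

Apply (22) to both values of $\theta$ and to a grid of coefficients with mesh $n^{-2}$. The grid has polynomially many points. It follows that $\inf_{a,\theta}\ell\ge-\eta/2$ with $P_0$-probability $1-o(1)$, uniformly in the cell and in the $w_i$'s. Hence, for large $n$,

$$\int\inf_{a,\theta}f_{l,a,\theta}\ge(1-o(1))e^{-\eta/2}\ge1-\eta.$$

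Let $f_l^*$ be this infimum normalized to a probability density. Then $f_{l,a,\theta}\ge(1-\eta)f_l^*$, which gives (15). ■

## References

[1] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs", *Annals of Applied Probability*, vol. 30, pp. 1066-1090, 2020.

[2] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed., New York: Springer, 1989.

[3] B. Colling and I. Van Keilegom, "Estimation of fully nonparametric transformation models", *Bernoulli*, vol. 25, pp. 3762-3795, 2019.

[4] A. Delaigle, P. Hall, and P. Qiu, "Nonparametric methods for solving the Berkson errors-in-variables problem", *Journal of the Royal Statistical Society B*, vol. 68, pp. 201-220, 2006.

[5] J. Fan and Y. K. Truong, "Nonparametric regression with errors in variables", *Annals of Statistics*, vol. 21, pp. 1900-1925, 1993.

[6] W. Greblicki, "Nonparametric identification of Wiener systems", *IEEE Transactions on Information Theory*, vol. 38, pp. 1487-1493, 1992.

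[7] W. Greblicki and M. Pawlak, *Nonparametric System Identification*, Cambridge: Cambridge University Press, 2008.

[8] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, New York: Springer, 2002.

[9] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable", *Econometrica*, vol. 64, pp. 103-137, 1996.

[10] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results", *Neural Networks*, vol. 12, pp. 429-439, 1999.

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press, 1997.

[12] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes", *Theory of Probability and its Applications*, vol. 5, pp. 204-208, 1960.

[13] A. Okuno and M. Imaizumi, "Minimax analysis for inverse risk in nonparametric planer invertible regression", arXiv:2112.00213, 2021.

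[14] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs", *Mathematical Statistics and Learning*, vol. 2, pp. 1-24, 2019.

[15] J. Solé-Casals, C. Jutten, and D. T. Pham, "Fast approximation of nonlinearities for improving inversion algorithms of PNL mixtures and Wiener systems", *Signal Processing*, vol. 85, pp. 1780-1786, 2005.

[16] Q. Song and H.-F. Chen, "Identification of Wiener systems with internal noise", *Journal of Systems Science and Complexity*, vol. 21, 2008, doi:10.1007/s11424-008-9120-z.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, New York: Springer, 2009.

[18] D. Westwick and M. Verhaegen, "Identifying MIMO Wiener systems using subspace model identification methods", *Signal Processing*, vol. 52, pp. 235-258, 1996.
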